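# Breaking the Sparsity-depth Tie in Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shallow networks and dense deep networks have been observed to generalize about equally well at infinite width. We ask whether anything separates them. We consider neural network Gaussian process (NNGP) kernels of random ReLU networks on unit-norm inputs, with any depth and any active fraction up to 1/2 in each layer. For every such deep network, we prove that the single sparse layer that decorrelates unrelated inputs equally well amplifies input noise strictly less, at every noise level. The gap can be exponential: a dense network of depth $L$ has noise sensitivity of order $L^2$, against $\log L$ for the matched layer. For ridgeless regression on random binary inputs, with sample size proportional to a growing dimension, the two networks agree asymptotically on new inputs, and the single layer is more accurate on corrupted training inputs.

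## 1 Introduction

A random sparse layer has two competing effects on its inputs. Babadi and Sompolinsky (2014) showed that it suppresses chance overlaps between unrelated stimuli, but also pulls a stimulus away from its own noisy copies. Barak et al. (2013) described a related conflict between discrimination and generalization, and Xie et al. (2023) showed that the best coding level depends on the task. These analyses concern one random layer.

Chun and Lee (2023) studied deep random networks in which a fraction $f$ of the rectified linear units (ReLU) in each layer is active. They observed that depth and sparsity both flatten the kernel spectrum. They also observed that the best networks lie along a band in the sparsity-depth plane, whose two ends perform comparably. This suggests a design question. Suppose that we need a given amount of decorrelation and may choose the depth and the sparsity of every layer. Which network provides it with the least amplification of noise? We show that, at infinite width and with active fractions at most 1/2, the answer is always a single layer.

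Earlier comparisons of deep and shallow kernels do not decide this. Bietti and Bach (2021) proved that dense ReLU kernels of all depths have the same eigenvalue decay up to parity, with constants that depend on the depth. Simon et al. (2022) reproduced deep kernels with one hidden layer by designing a new activation function. Price et al. (2024) studied the instability of deep shifted-ReLU networks at initialization. Kadmon and Sompolinsky (2016) optimized depth and sparsity for weights constructed from the stimuli, where depth does help. To our knowledge, no extremal property of the one-layer sparse kernel among deep sparse kernels was known.

### 1.1 Summary of contributions

Section 2 defines the model, whose assumptions hold throughout. In Section 3 we prove that a deep network acts like a sparser layer on nearby inputs than on distant ones (Theorem 1). We deduce that one layer is optimal at every noise level (Theorem 2), and that deep dense networks are asymptotically the worst choice in the exponent (Theorem 3).

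In Section 4 we prove that depth and sparsity raise the effective dimensionality on homogeneous datasets, and show that this can fail on others (Theorem 4). We then compare regression errors on high-dimensional random binary inputs (Theorem 5). The proofs are in the supplement.

## 2 Sparse NNGP with layer-wise sparsity

### 2.1 Architecture

We use the infinitely wide network of Chun and Lee (2023), with independent Gaussian weights and unit-norm inputs, but give each layer its own active fraction $f_l\in(0,\frac12]$. A layer with active fraction $f$ maps the cosine similarity $c$ of two inputs to

$$\kappa_f(c)=\frac{\mathbb E\,[Z-\tau]_+[Z'-\tau]_+}{\mathbb E\,[Z-\tau]_+^2},\qquad \Pr(Z>\tau)=f, \tag{1}$$

where $Z,Z'$ are standard normal with correlation $c$. The dense case $f=\frac12$ is the arccosine kernel of Cho and Saul (2009). A *network* of depth $L$ has the kernel

$$K=\kappa_{f_L}\circ\cdots\circ\kappa_{f_1}. \tag{2}$$

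### 2.2 Decorrelation and noise amplification

Orthogonal inputs acquire the similarity $K(0)>0$. We remove this common offset and define

$$\bar K(c)=\frac{K(c)-K(0)}{1-K(0)},\qquad Q=\bar K'(0),\qquad S=\bar K'(1).$$

The *residual overlap* $Q$ is the factor by which the network multiplies small chance overlaps. Smaller $Q$ means stronger decorrelation.

If noise reduces the similarity between an input and its copy to $c$, then $1-\bar K(c)$ is the squared distance between their representations, relative to that between orthogonal inputs. This is the *noise amplification* at level $c$. The *sensitivity* $S$ is its slope for weak noise. For binary units, $Q$ and $1-\bar K(c)$ correspond to the excess overlap and the cluster size of Babadi and Sompolinsky (2014).

## 3 One sparse layer against many

### 3.1 Deep networks look sparser to nearby inputs

The ratio $K''/K'$ measures the nonlinearity of a kernel independently of its offset and scale. We use it to give a deep network an equivalent sparsity at each similarity.

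**Theorem 1.** *Let $K$ be the kernel (2) with $L\ge2$. For each $c\in(-1,1)$ there is a unique $f_{\rm eq}(c)\in(0,\frac12]$ such that*

$$\frac{\kappa_f''(c)}{\kappa_f'(c)}=\frac{K''(c)}{K'(c)}\qquad\text{at }f=f_{\rm eq}(c).$$

*The function $f_{\rm eq}$ is strictly decreasing. For every $f\in(0,\frac12]$, the ratio $K'/\kappa_f'$ is first strictly decreasing and then strictly increasing on $(-1,1)$, where either part may be empty.*

The proof, in Supp. B, finds a differential equation satisfied by all one-layer kernels and shows that composition turns it into a strict inequality.

### 3.2 At equal decorrelation, one layer amplifies noise least

**Theorem 2.** *Let $K$ be the kernel (2) with $L\ge2$, and let $c_0\in(-1,1)$. There is a unique $f_*\in(0,\frac12]$ such that*

$$\frac{\kappa_{f_*}'(c_0)}{1-\kappa_{f_*}(c_0)}=\frac{K'(c_0)}{1-K(c_0)}.$$

*It satisfies $f_*<f_1$ and*

$$\frac{1-\kappa_{f_*}(c)}{1-\kappa_{f_*}(c_0)}<\frac{1-K(c)}{1-K(c_0)}\qquad\text{for all }c\in[-1,1)\setminus\{c_0\}.$$

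*In particular, for $c_0=0$, the layer with the same residual overlap as $K$ satisfies $\bar\kappa_{f_*}(c)>\bar K(c)$ for all $0<c<1$. It also has strictly smaller sensitivity.*

We call the layer obtained at $c_0=0$ the *matched layer*. It does not depend on the noise level. For example, two dense layers have $Q\approx0.60$ and $S\approx1.98$. Their matched layer has $f_*\approx0.34$ and $S\approx1.73$.

Theorems 1 and 2 remain true if any of the layers $2,\dots,L$ is replaced by a dense ReLU layer with a leak, a skip connection or added bias variance, in the form given in Supp. B.3.

### 3.3 The gap can be exponential

Let $S_*(Q)$ be the sensitivity of the single layer with residual overlap $Q$.

**Theorem 3.** *Every network (2) satisfies*

$$S_*(Q)\le S\le Q^{-2},$$

*with equality on the left only if $L=1$. Moreover, $S_*(Q)\sim\log(1/Q)$ as $Q\to0$. If all layers have the same fixed active fraction $f$, then as $L\to\infty$:*

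1. *For $f=\frac12$, we have $S\sim 2L^2/(9\pi^2)$ and $S=Q^{-2+o(1)}$, while $S_*(Q)\sim\log L$.*
2. *For $f<\frac12$, the sensitivity $S$ grows exponentially in $L$, while $S_*(Q)=O(L)$.*

The sparse shallow and dense deep networks therefore lie at opposite extremes of sensitivity. Theorems 2 and 3 are proved in Supp. C.

## 4 Consequences for the sparsity-depth tradeoff

### 4.1 Effective dimensionality

Let $\eta_0\ge\eta_1\ge\cdots$ be the eigenvalues of the Gram matrix of a finite dataset. Chun and Lee (2023) measure its flatness by

$$ED=\frac{\big(\sum_{\rho>0}\eta_\rho\big)^2}{\sum_{\rho>0}\eta_\rho^2},$$

and find numerically that it grows with depth and sparsity.

Call a dataset *homogeneous* if every point has the same multiset of similarities to the points of the dataset. Their circulant dataset is an example. Write $\langle K\rangle$ for the mean entry of the Gram matrix, so that $K'(1)/(1-\langle K\rangle)$ is the sensitivity relative to the spread of the data.

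**Theorem 4.** *Consider a homogeneous dataset whose similarities take at least two values other than 1.*

1. *Lowering any $f_l$, or appending a layer, strictly increases $ED$.*
2. *For every network (2) with $L\ge2$, exactly one single layer has the same $ED$. That layer has a strictly smaller value of $K'(1)/(1-\langle K\rangle)$.*

*Without homogeneity, both assertions in part 1 can fail.*

The proof is in Supp. D.

### 4.2 Generalization error

We use the clustered inputs of Babadi and Sompolinsky (2014). The $P$ training inputs are independent and uniform on $\{\pm n^{-1/2}\}^n$. The labels $\mathbf Y\in[-1,1]^P$ are arbitrary and may depend on these inputs. Let $\operatorname{Var}(\mathbf Y)$ be their empirical variance.

The $p$-th test input is the $p$-th training input with each sign flipped with probability $(1-c)/2$, independently of everything else. At $c=0$, the test inputs are thus new independent samples. Let $\boldsymbol\mu,\boldsymbol\mu_*\in\mathbb R^P$ be the test predictions of ridgeless kernel regression with $K$ and with its matched layer.

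**Theorem 5.** *Fix a network (2) with $L\ge2$, and let $n\to\infty$ with $P/n\to\alpha\in(0,\infty)$. Both Gram matrices are invertible with probability tending to one.*

1. *If $c=0$, then $\|\boldsymbol\mu-\boldsymbol\mu_*\|^2/P\to0$ in probability.*
2. *If $0<c<1$, then, with $o(1)$ tending to zero in probability,*

$$\frac{\|\boldsymbol\mu-\mathbf Y\|^2}{P}-\frac{\|\boldsymbol\mu_*-\mathbf Y\|^2}{P}\ \ge\ \frac{\big(\bar\kappa_{f_*}(c)-\bar K(c)\big)^2}{(1+\sqrt\alpha)^4}\operatorname{Var}(\mathbf Y)-o(1).$$

Part 1 is an instance of the kernel linearization of El Karoui (2010). It gives a setting in which sparsity and depth tie exactly, because predictions on new inputs depend only on $Q$. Part 2 breaks the tie in the same direction for every labeling with nonvanishing variance. The proof is in Supp. E.

## 5 Discussion

Among the random, infinitely wide networks considered here, depth is a strictly worse way to decorrelate than sparsity when the cost is measured by noise amplification. Test error on unrelated inputs can hide this difference entirely. The result is consistent with the use of a single sparse expansion layer in cerebellum-like circuits.

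The comparison does not account for the number of neurons, and a very sparse layer must be wide to approach its kernel. It also does not imply that one layer has lower test error on every dataset, or say anything about learned features. It would be useful to know how narrow the layers must be before a second random layer becomes worthwhile.

## A Properties of a Single Layer

We work with distances. Put

$$u=\frac{1-c}2,\qquad s=\frac u{1-u},\qquad D=s\frac d{ds}=u(1-u)\frac d{du},\qquad a=\frac{\tau^2}2.$$

A layer acts on $u$ by $\psi(u)=\frac12(1-\kappa_f(1-2u))$. A network acts by the composition $\Phi$ of these maps. Define

$$\varepsilon_\Phi=\frac{u\Phi'}{\Phi},\qquad R_\Phi=-\frac{u\Phi''}{\Phi'},\qquad r_\Phi=(1-u)R_\Phi=-D\log\Phi'.$$

Here $\varepsilon_\Phi$ is the elasticity, and $R_\Phi$ is the index of relative risk aversion of Pratt (1964). We drop the subscript for a single layer. Elasticities multiply under composition, and $Q=\varepsilon_\Phi(\frac12)$.

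Let $k(c)$ be the numerator in (1). The identities of Price (1958) and Plackett (1954) give

$$k'(c)=\Pr(Z>\tau,\,Z'>\tau),\qquad k''(c)=\frac{e^{-\tau^2/(1+c)}}{2\pi\sqrt{1-c^2}}.$$

Since $\tau\ge0$, we have $k(-1)=k'(-1)=0$. Integrating,

$$\psi'(u)=m\nu\int_s^\infty\frac{e^{-at}\,dt}{\sqrt t\,(1+t)},\qquad m=\psi'(0)=\frac f{k(1)},\qquad \nu=\frac{e^{-a}}{2\pi f}. \tag{3}$$

Thus $\psi$ is an increasing, strictly concave map from $[0,1]$ onto $[0,\frac12]$. For $z\ge0$ and $0<u<1$, set

$$I(z,u)=\int_0^\infty\frac{e^{-zw}\,dw}{\sqrt{1+w}\,(1+uw)}.$$

**Lemma 1.** *The following hold for $0<u<1$.*

*(a) $1/r=I(as,u)$ and $D\log r=\frac12-u-as+r$.*

*(b) $R/\sqrt s$ is strictly increasing in $u$ and in $a$, and tends to infinity with $a$. Also $r^2\ge\nu^2u(1-u)$ and $1-\varepsilon\le\frac23R$.*

*(c) $\varepsilon<1$ is strictly decreasing in $u$ and in $a$, and tends to zero as $a\to\infty$. The value $\psi(u)$ increases strictly to $\frac12$ with $a$.*

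*(d) $0\le m-1\le4\nu^2$, and $m>1$ if $f<\frac12$.*

*(e) Put*

$$v=\psi(u),\qquad h=D\log\frac v{1-v}=\varepsilon\,\frac{1-u}{1-v},\qquad g=r+2u-2hv.$$

*Then $D\log h=1-h-g$, $\;g\ge rv/(1-v)$, and $0<h<1$.*

*Proof.* (a) By (3), $r$ equals $\sqrt s\,e^{-as}/(1+s)$ divided by the integral in (3). Substitute $t=s(1+w)$ for the first formula, and take the logarithmic derivative for the second.

(b) We have

$$\frac{\sqrt s}{R}=\int_0^\infty\frac{e^{-at}\,dt}{\sqrt{s+t}\,(1+s+t)},$$

which equals $1/\nu$ at $s=0$. This gives the monotonicity, the limit and the bound on $r$. Since $\psi$ is concave, $R/\sqrt\psi$ is also increasing in $u$. Hence

$$\psi-u\psi'=\int_0^uR\,d\psi\le\tfrac23R(u)\psi(u).$$

(c) Apply (b) to the identities

$$\frac1{\varepsilon(u)}=\int_0^1\exp\Big(\int_t^1R(wu)\frac{dw}w\Big)dt,\qquad \log\psi(u)=\log\frac12-\int_u^1\varepsilon(t)\frac{dt}t.$$

(d) Let $\mu_j=\mathbb E[(Z-\tau)^j\mid Z>\tau]$ and $\lambda=\sqrt{2\pi}\,\nu$. Then $m=1/\mu_2$. Integration by parts gives

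$$\mu_1=\lambda-\tau,\qquad \mu_2=1-\tau\mu_1,\qquad \mu_3=2\mu_1-\tau\mu_2.$$

The conditional tail $F$ of $Z-\tau$ is log-concave with $F(0)=1$, so $F(t+w)\le F(t)F(w)$. Integrating against $t\,dt\,dw$ gives $\mu_3\le3\mu_1\mu_2$. Therefore

$$m-1=\frac{\tau\mu_1}{\mu_2}\le\frac{\tau(\tau+3\mu_1)}2=\frac{\tau(3\lambda-2\tau)}2\le\frac{9\lambda^2}{16}=\frac{9\pi}8\nu^2<4\nu^2.$$

(e) Differentiating $h=u(1-u)\psi'/(v(1-v))$ gives

$$D\log h=1-2u-r-h(1-2v)=1-h-g.$$

Regard $\kappa=1-2v$ as a function of $s$. Products and mixtures of log-convex functions are log-convex, and so are their tail integrals. The integrand in (3) is log-convex. Hence so are $\psi'$, then $-\kappa_s=2\psi'/(1+s)^2$, and then $\kappa$, all as functions of $s$. The inequality $\kappa\kappa_{ss}\ge\kappa_s^2$ reads

$$r+2u\ge\frac{2hv(1-v)}{1-2v}.$$

It follows that $g\ge(r+2u)v/(1-v)$. Finally, $\sigma(s)=v/(1-v)$ satisfies $\sigma(0)=0$ and $D\log\sigma'=-g<0$. So $\sigma$ is strictly concave and $h=s\sigma'/\sigma<1$. ∎

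## B Proof of Theorem 1

### B.1 The one-layer equation

For $\rho>0$ and $0<u<1$, define

$$z(\rho,u)=\min\{z\ge0:I(z,u)\le1/\rho\},\qquad \Gamma(\rho,u)=\tfrac12+u-\rho+z(\rho,u).$$

Put $\gamma_\Phi=1-D\log r_\Phi$. By Lemma 1(a), every single layer, whatever its sparsity, satisfies

$$\gamma(u)=\Gamma(r(u),u). \tag{4}$$

**Lemma 2.**

*(a) $z$ and $\Gamma$ are convex in $\rho$, and $z=0$ for small $\rho$. The function $\Gamma$ is strictly decreasing in $\rho$, and $\Gamma<\frac12+u$.*

*(b) $\Gamma(\rho,u)$ is nondecreasing in $u$.*

*(c) $z((1-u)\rho,u)/(1-u)$ is nonincreasing in $u$.*

*(d) $\Gamma(\frac32,u)\le C(u):=\dfrac1{2(2-u)}+u^2$.*

*Proof.* (a) The function $(1+w)^{-1/2}(1+uw)^{-1}$ is completely monotone. So $I(z,u)=\int(z+t)^{-1}\,d\pi(t)$ for a positive measure $\pi$. Cauchy–Schwarz gives $2I_z^2\le I\,I_{zz}$, which says that the increasing function $1/I$ is concave in $z$. Its inverse, extended by zero, is convex.

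Where $z=0$, the slope of $\Gamma$ is $-1$. Where $z>0$, let $W$ have density proportional to the integrand of $I(z,u)$. Integration by parts gives

$$\rho-z=\mathbb E\Big[\frac1{2(1+W)}+\frac u{1+uW}\Big],$$

and therefore

$$\Gamma=\mathbb E\Big[\frac W{2(1+W)}+\frac{u^2W}{1+uW}\Big]. \tag{5}$$

The derivative of (5) in $z$ is minus the covariance of $W$ with a strictly increasing function of $W$, so it is negative. Finally, $\Gamma\to\frac12+u$ as $\rho\to0$.

(b) For $u\le v$, we have $1+vw\le(1+uw)e^{(v-u)w}$. Hence $I(z+v-u,u)\le I(z,v)$, and so $z(\rho,u)\le z(\rho,v)+v-u$.

(c) The quantity in question is the least $\zeta\ge0$ with $(1-u)I((1-u)\zeta,u)\le1/\rho$. The left side equals

$$\int_0^\infty\frac{e^{-\zeta w}\,dw}{\sqrt{1+(1+s)w}\,(1+sw)},$$

which decreases in $u$.

(d) Since $I(0,u)\ge2$, we have $z>0$ at $\rho=\frac32$. Then (5) gives $\Gamma>0$, that is, $z>1-u$. The density of $W$ is $e^{-zw}$ times a decreasing function, so $\mathbb EW\le1/z$. Jensen's inequality in (5) gives

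$$\Gamma\le\frac1{2(1+z)}+\frac{u^2}{z+u}\le C(u).\qquad∎$$

### B.2 Adding a layer

**Lemma 3.** *With $r,v,h,g$ as in Lemma 1, every $\rho>0$ satisfies*

$$g+h\,\Gamma(\rho,v)\ge\Gamma(r+h\rho,u).$$

*Proof.* **Case $v\le u$.** By Lemma 2(a), it suffices to prove this with $\Gamma(h\rho,u)$ on the right. We have

$$g+h\Gamma(\rho,v)-\Gamma(h\rho,u)=\Big[r+u-\tfrac12+h\big(\tfrac12-v\big)\Big]+\Big[hz(\rho,v)-z(h\rho,u)\Big].$$

Convexity, $\varepsilon<1$ and Lemma 2(c) give

$$z(h\rho,u)\le\varepsilon\,z\Big(\frac{1-u}{1-v}\rho,\,u\Big)\le hz(\rho,v).$$

So the second bracket is nonnegative. Since $(\frac12-t)/(1-t)$ decreases in $t$, we have $h(\frac12-v)\ge\varepsilon(\frac12-u)$. By Lemma 1(b), the first bracket is therefore at least

$$r-(1-\varepsilon)\big(\tfrac12-u\big)\ge r-(1-\varepsilon)(1-u)\ge r/3.$$

**Case $v>u$.** Here $u<v<\frac12$. By Lemma 2(a,b),

$$\Gamma(r+h\rho,u)\le h\,\Gamma(\rho,v)+(1-h)\,\Gamma\Big(\frac r{1-h},u\Big).$$

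It remains to show that

$$(1-h)\,\Gamma\Big(\frac r{1-h},u\Big)\le g. \tag{6}$$

Put $\delta=hv-u$. Using $h(1-v)=\varepsilon(1-u)$ and Lemma 1(b),

$$g=r-2\delta,\qquad 1-h=(1-u)(1-\varepsilon)-\delta\le\frac{2r}3-\delta=\frac r6+\frac g2. \tag{7}$$

If $\delta\le0$, then $1-h\le g$. Since $\Gamma<\frac12+u<1$, inequality (6) follows.

Suppose $\delta>0$, and let $\bar v=\max(v,\frac1{20})$. We claim that

$$g\ge\frac{r\bar v}{1-\bar v}. \tag{8}$$

For $v\ge\frac1{20}$, this is Lemma 1(e). For $v<\frac1{20}$, note that $\delta\le v-u\le\min\{v,(m-1)u\}$. Lemma 1(b,d) then gives

$$\frac{\delta^2}{r^2}\le\frac{(m-1)uv}{\nu^2u(1-u)}\le\frac{4v}{1-v}\le\frac4{19}<\Big(\frac9{19}\Big)^2.$$

Hence $g=r-2\delta\ge r/19$, which is (8).

By (7), $r/(1-h)\ge\frac32$. Lemma 2(a,d), (7) and (8) now bound the left side of (6) by

$$C(\bar v)\,\frac{1+2\bar v}{6\bar v}\,g.$$

The function $C$ is convex and $6t/(1+2t)$ is concave. At the endpoints of $[\frac1{20},\frac12]$, they compare as

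$$C\big(\tfrac1{20}\big)=\tfrac{10}{39}+\tfrac1{400}<\tfrac3{11},\qquad C\big(\tfrac12\big)=\tfrac7{12}<\tfrac32.$$

Thus $C(\bar v)\le6\bar v/(1+2\bar v)$, and (6) holds. ∎

*Proof of Theorem 1.* We show by induction that every network satisfies

$$\gamma_\Phi(u)\ge\Gamma(r_\Phi(u),u)\qquad(0<u<1), \tag{9}$$

with strict inequality when $L\ge2$. The case $L=1$ is (4).

Write $\Phi=\Theta\circ\psi$, where $\psi$ is the first layer, and put $\rho=r_\Theta(v)>0$. The chain rule and Lemma 1(e) give

$$r_\Phi=r+h\rho,\qquad \gamma_\Phi=\frac r{r_\Phi}\,\Gamma(r,u)+\frac{h\rho}{r_\Phi}\big(g+h\gamma_\Theta(v)\big).$$

Lemma 2(a) gives $\Gamma(r,u)>\Gamma(r_\Phi,u)$. The induction hypothesis and Lemma 3 give $g+h\gamma_\Theta(v)\ge\Gamma(r_\Phi,u)$. This proves (9) strictly.

Now write $\psi_a$ and $r_a$ for an arbitrary single layer with parameter $a$. Wherever $r_\Phi=r_a$, comparing (9) with (4) shows that $D\log(r_\Phi/r_a)<0$. So $r_\Phi-r_a$ has at most one zero, and passes there from positive to negative. Since

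$$D\log(\Phi'/\psi_a')=r_a-r_\Phi,$$

the ratio $\Phi'/\psi_a'$ strictly decreases and then strictly increases. The reflection $c=1-2u$ preserves this shape.

Finally, $r_\Phi>r$, so Lemma 1(b) gives a unique $a(u)$ with $r_{a(u)}(u)=r_\Phi(u)$. The direction of crossing shows that $a(u)$ is strictly decreasing in $u$. Equivalently, $f_{\rm eq}$ is strictly decreasing in $c$. ∎

### B.3 Other dense layers

Let $\psi_0$ be the dense layer. Consider layers of the form

$$\psi(u)=b_1u+b_2\psi_0(u),\qquad b_1\ge0,\quad b_2>0,\quad b_1+b_2\le1.$$

These include a leaky ReLU with slope in $[0,1)$, a ReLU block with a skip connection, and a ReLU followed by an independent Gaussian bias.

Such a layer has $D\log r=\frac12-u+r$ and $r\le1/I(0,u)$, so it satisfies (4). The ratio $R/\sqrt s$ is proportional to $1/\psi'$ and hence increasing, so $1-\varepsilon\le\frac23R$ as before. Also $\varepsilon<1$ and $v\le u$. The first case of Lemma 3 and the induction therefore apply unchanged, as does the proof of Theorem 2 below.

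## C Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $u_0=(1-c_0)/2$. The matching condition is $\varepsilon(u_0)=\varepsilon_\Phi(u_0)$. The right side is positive and smaller than the elasticity of the first layer. Lemma 1(c) therefore gives a unique solution $\psi_*$, with $f_*<f_1$.

Put

$$H=\frac{\Phi}{\Phi(u_0)}-\frac{\psi_*}{\psi_*(u_0)}.$$

Then $H(0)=H(u_0)=H'(u_0)=0$. By Rolle's theorem, $H'(u_1)=0$ for some $u_1\in(0,u_0)$. Theorem 1 forces $H'$ to be positive on $[0,u_1)$, negative on $(u_1,u_0)$ and positive on $(u_0,1)$. Hence $H>0$ on $(0,1]\setminus\{u_0\}$ and $H'(0)>0$. ∎

*Proof of Theorem 3.* The lower bound is Theorem 2. For one layer, Lemma 1(b) gives

$$u\frac d{du}\log\varepsilon=1-\varepsilon-R\le-\frac{1-\varepsilon}2=\frac u2\frac d{du}\log\frac\psi u.$$

Integrating from zero gives $\varepsilon(u)^2\le\psi(u)/(mu)$. Multiplying these inequalities along the orbit of $u=\frac12$ gives $Q^2\le2\Phi(\frac12)/\Phi'(0)=1/S$.

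For one layer, $\kappa_f'(0)=fm$ and $\kappa_f(0)=f\mu_1^2/\mu_2\le f$. As $f\to0$, we have $\mu_2\sim2/\tau^2$ and $\tau^2/2\sim\log(1/f)$. Thus $Q=fS$ and $S\sim\log(1/f)\sim\log(1/Q)$.

For dense layers, the angle $\theta_l$ between initially orthogonal inputs satisfies $1-\cos\theta_l\sim9\pi^2/(2l^2)$ (Hayou et al., 2019). Also

$$K'(1)=1,\qquad K'(0)=\prod_{l=0}^{L-1}\Big(1-\frac{\theta_l}\pi\Big)=L^{-3+o(1)}.$$

So $S\sim2L^2/(9\pi^2)$ and $Q=L^{-1+o(1)}$, which proves part 1.

For fixed $f<\frac12$, we have $S\ge m^L$ with $m>1$, and hence $Q\to0$. The orbit of $\frac12$ stays in $(0,\frac12]$, so $Q\ge\varepsilon(\frac12)^L$ by Lemma 1(c). This proves part 2. ∎

## D Proof of Theorem 4

Let $U$ be the value of $u$ for a uniformly random ordered pair of data points, with repetition allowed. The Gram matrix has nonnegative entries and constant row sums, so its top eigenvalue is the row sum. Removing this eigenvalue from the trace and from the squared Frobenius norm gives

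$$ED=\frac{(\mathbb E\Phi(U))^2}{\operatorname{Var}\Phi(U)}.$$

We use a case of the cut criterion of Karlin and Novikoff (1963). Suppose that $F_1,F_2$ are strictly increasing, vanish at zero, and have mean one under $U$. Suppose also that $F_1-F_2$ is negative on $(0,t)$ and positive on $(t,1]$, for some $t\in[0,1]$. Then

$$\mathbb EF_1^2-\mathbb EF_2^2=\mathbb E\big[(F_1-F_2)\big(F_1+F_2-F_1(t)-F_2(t)\big)\big]>0. \tag{10}$$

The inequality is strict because $U$ takes at least two positive values.

*Part 1.* By Lemma 1(c), lowering $f_l$ lowers the elasticity of layer $l$. It also raises the arguments of all later layers, which lowers their elasticities. Appending a layer multiplies the elasticity by a factor below one. In either case, the old map divided by the new map is strictly increasing. Normalize both to mean one and apply (10).

*Part 2.* The $ED$ of a single layer is continuous and strictly increasing in $a$. At $f=f_1$, it is below that of $\Phi$, by part 1. As $a\to\infty$, it tends to the value for the map $\mathbf 1_{u>0}$. By Cauchy–Schwarz, this value exceeds that of $\Phi$. So a unique matching $\psi$ exists.

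Let $H=\Phi/\mathbb E\Phi-\psi/\mathbb E\psi$. If $H'(0)\le0$, then Theorem 1 shows that $H'$, and hence $H$, is first negative and then positive, with either part possibly empty. Then (10) contradicts the equality of the two values of $ED$. So $H'(0)>0$, which is the assertion.

*Counterexample.* Take $N$ copies of each of two unit vectors with similarity $1-1/N$, and one unit vector orthogonal to both. Write $q=K(0)$ and $k_N=K(1-1/N)$. The nonzero eigenvalues are $N(1-k_N)$ and those of

$$\begin{pmatrix}N(1+k_N)&q\sqrt{2N}\\ q\sqrt{2N}&1\end{pmatrix}.$$

As $N\to\infty$, the largest diverges and the other two tend to $K'(1)$ and $1-q^2$. Hence

$$ED\to\frac{(1+w)^2}{1+w^2},\qquad w=\frac{K'(1)}{1-q^2}>1.$$

This limit is strictly decreasing in $w$. For a common $f$, we have $K'(1)=m^L$, and $q$ strictly increases with $L$. So $w$ strictly increases with $L$, and tends to infinity as $f\to0$. Both monotonicity assertions therefore fail for large $N$. ∎

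## E Proof of Theorem 5

All asymptotic notation here is in probability. Let $\mathbf x_i$ and $\tilde{\mathbf x}_i$ be the training and test inputs. Put $G_{ij}=\mathbf x_i\cdot\mathbf x_j$ and $T_{ij}=\tilde{\mathbf x}_i\cdot\mathbf x_j$.

For a $P\times n$ matrix of independent, identically distributed, centered entries with unit variance and finite fourth moment, the squared operator norm divided by $n$ tends to $(1+\sqrt\alpha)^2$ (Yin et al., 1988). Thus $\|G\|\to(1+\sqrt\alpha)^2$ and $\|T\|=O(1)$.

**Linearization.** We follow the method of El Karoui (2010). Let $B=\bar K''(0)/2$, and let brackets denote entrywise application. For $0\le c\le1$, we claim that

$$\bar K[T]=\frac Bn\mathbf 1\mathbf 1^\top+QT+\big(\bar K(c)-Qc\big)\mathbf I+E,\qquad\|E\|=o(1). \tag{11}$$

Hoeffding's inequality gives $\max_i|T_{ii}-c|=o(1)$ and $\max_{i\ne j}|T_{ij}|=O(\sqrt{\log n/n})$. The off-diagonal cubic Taylor remainder therefore has Frobenius norm $o(1)$.

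It remains to bound the matrix $M$ with zero diagonal and

$$M_{ij}=T_{ij}^2-\frac1n=2\sum_{p<p'}\tilde x_{ip}\tilde x_{ip'}x_{jp}x_{jp'}\qquad(i\neq j).$$

In $\mathbb E\operatorname{tr}(MM^\top)^2$, each term with four distinct indices equals $\binom n2(2/n^2)^4$. Each of the other $O(P^3)$ terms is $O(n^{-4})$ by Hölder's inequality. So $\mathbb E\|M\|^4=O(1/n)$, proving (11). The case $c=1$ applies to $G$.

**The fitted coefficients.** Put

$$q=K(0),\qquad \omega=\frac q{1-q}+\frac Bn,\qquad A=QG+(1-Q)\mathbf I.$$

Then $K[G]/(1-q)=\omega\mathbf 1\mathbf 1^\top+A+E'$ with $\|E'\|=o(1)$. Its eigenvalues are at least $1-Q-o(1)$, and $Q<1$, so it is invertible with probability tending to one.

Let $\boldsymbol\beta=(1-q)K[G]^{-1}\mathbf Y$ and $b=\omega\mathbf 1^\top\boldsymbol\beta$. Then

$$(A+E')\boldsymbol\beta+b\mathbf 1=\mathbf Y.$$

We obtain successively $\|\boldsymbol\beta\|=O(\sqrt P)$, $b=O(1)$ and $\mathbf 1^\top\boldsymbol\beta=O(1)$.

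Define $(\boldsymbol\beta_0,b_0)$ by $A\boldsymbol\beta_0+b_0\mathbf 1=\mathbf Y$ and $\mathbf 1^\top\boldsymbol\beta_0=0$. This pair obeys the same bounds and depends on the network only through $Q$. The difference $\mathbf d=\boldsymbol\beta-\boldsymbol\beta_0$ satisfies

$$A\mathbf d+(b-b_0)\mathbf 1=-E'\boldsymbol\beta.$$

Taking the inner product with $\mathbf d$ gives $\|\mathbf d\|=o(\sqrt P)$, and then $b-b_0=o(1)$. By (11),

$$\boldsymbol\mu=b_0\mathbf 1+QT\boldsymbol\beta_0+\big(\bar K(c)-Qc\big)\boldsymbol\beta_0+o(\sqrt P) \tag{12}$$

in Euclidean norm. The same formula holds for $\boldsymbol\mu_*$, with $\bar\kappa_{f_*}$ in place of $\bar K$. At $c=0$ the two formulas coincide, which proves part 1.

**Comparison of errors.** Let

$$t=1-\bar K(c)-Q(1-c),\qquad t_*=1-\bar\kappa_{f_*}(c)-Q(1-c).$$

Convexity of $\bar\kappa_{f_*}$ and Theorem 2 give $0\le t_*<t$. By (12),

$$\mathbf Y-\boldsymbol\mu=Q(G-T)\boldsymbol\beta_0+t\boldsymbol\beta_0+o(\sqrt P).$$

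Hence

$$\|\boldsymbol\mu-\mathbf Y\|^2-\|\boldsymbol\mu_*-\mathbf Y\|^2=2Q(t-t_*)\,\boldsymbol\beta_0^\top(G-T)\boldsymbol\beta_0+(t^2-t_*^2)\|\boldsymbol\beta_0\|^2+o(P).$$

Given the training inputs and labels, $\boldsymbol\beta_0^\top(G-T)\boldsymbol\beta_0$ has mean $(1-c)\boldsymbol\beta_0^\top G\boldsymbol\beta_0\ge0$. Its variance is at most $\|G\|\|\boldsymbol\beta_0\|^4/n=O(P)$. So it is at least $-o(P)$.

Finally, $t^2-t_*^2\ge(t-t_*)^2$. Since $\|A\|\le\|G\|$,

$$\|\boldsymbol\beta_0\|^2\ge\frac{\|\mathbf Y-b_0\mathbf 1\|^2}{\|G\|^2}\ge\frac{P\operatorname{Var}(\mathbf Y)}{\|G\|^2}.$$

Dividing by $P$ proves part 2. ∎
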